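# The Price of Informative Missingness in Choosing the First of Two Gaussian Diagnostic Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential testing policies are usually learned backward, so that the first decision is estimated last. We ask how much data the first decision needs by itself. We consider two tests, each returning $p$ independent standard Gaussian measurements, and a binary outcome that depends on one unknown linear score per test. A first decision is judged by its regret under squared loss and optimal continuation, at least favorable test costs. Suppose that all $n$ training patients had the first test, and that the second was ordered with a result-dependent probability bounded away from 0 and 1. For a logistic outcome with signal strengths in a fixed positive range, the minimax regret has order $\min\{1,n^{-1/2}+p^{1/2}/n\}$ if this probability is known, and $\min\{1,n^{-1/2}+p^{3/2}/n^2\}$ if it is not. The required sample size thus moves from $p^{1/2}$ to $p^{3/4}$. We also find the rate when the probability is approximately known and some patients skip the first test. In a second outcome model, the required sample size moves from $p^{1/2}$ to $p^{1-o(1)}$, and the limiting regret has infinitely many phase transitions. The lower bounds rest on a general Fisher information inequality for mixtures.

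## 1. Introduction

Whether a diagnostic work-up is worth starting depends on what its tests will reveal and on what they cost. For high-dimensional assays, this may have to be decided from a pilot cohort too small to train the eventual prediction models. Such a cohort is also selective, because physicians order later tests after seeing earlier results.

Liu, Zhou and Cai formalize test selection from such records as the sequential lab test problem. Their algorithm, COST-Q, fits the prediction models and the test-ordering probabilities, then the second decision, and then the first. They prove that its regret is $o_p(n^{-1/4})$ when all fitted components converge at that rate. Zhou et al. (2026) give a doubly robust version, assuming that every first action has probability bounded below. These guarantees leave two questions open. Must the later stages be learned before the first? And is the error in the ordering probabilities a real obstacle?

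With complete data, explained variance can be estimated from about $\sqrt p$ isotropic observations (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Kong and Valiant also treat logistic outcomes, and meet sample sizes of the form $p^{1-1/k}$ when the covariance is unknown. Kong et al. (2020) extend these ideas to optimal policy values. With missing data, Robins and Ritov (1997) show that knowledge of an ignorable mechanism can be indispensable when the outcome model is nonparametric. Celentano and Wainwright (2023) and Chen et al. (2024) treat parametric outcomes with $n$ proportional to $p$, using a generalized linear model for the mechanism. To our knowledge, no minimax rate was known for this kind of problem with $n\ll p$ and an unrestricted mechanism.

We answer both questions for two independent Gaussian test panels. When every training patient has the first test, the sample sizes needed for vanishing regret, at least favorable costs, are as follows. The two outcome models are defined in Section 2.

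| Task | Logistic model | Refinement model |
|---|---|---|
| First decision, known mechanism | $p^{1/2}$ | $p^{1/2}$ |
| First decision, unknown mechanism | $p^{3/4}$ | $p^{1-o(1)}$ |
| Second decision, even with complete data | at least $p$ | at least $p$ |

Thus the first decision can be learned long before the second. Informative missingness nevertheless has a polynomial price, even with bounded weights and a correctly specified parametric outcome model.

Section 2 sets up the problem and Section 3 describes a procedure attaining the rates. Section 4 states the results and Section 5 concludes. All proofs are in the supplement.

## 2. Problem Setup

We take the two-test problem of Liu, Zhou and Cai with no baseline covariate. The test results $X_1,X_2\sim N(0,I_p)$ are independent, and $Y\in\{0,1\}$ satisfies
$$\mathbb P(Y=1\mid X_1,X_2)=F(T,W),\qquad T=u^\top X_1,\quad W=v^\top X_2 .$$
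The unit vectors $u,v$ and the link $F$ are unknown. Write
$$m_1(t)=\mathbb EF(t,W),\qquad m_2(w)=\mathbb EF(T,w),\qquad D(t)=\mathbb E[WF(t,W)].$$
We use $\|\cdot\|_r$ for the Gaussian $L^r$ norm and $\mathrm{He}_j$ for the monic Hermite polynomials.

The data are $n$ independent copies of $(Y,S_1X_1,S_2X_2,S_1,S_2)$, where $S_j$ indicates that test $j$ was performed.

**Assumption 1 (Test availability)** *$S_1$ is independent of $(Y,X_1,X_2)$, and $\omega=\mathbb P(S_1=0)\in[0,1/2]$ is known. Patients who skip test 1 receive test 2. For a fixed $c_0\in(0,1/2)$,*
$$\mathbb P(S_2=1\mid Y,X_1,X_2,S_1=1)=\pi(X_1)\in[c_0,1-c_0].$$
*The learner is given $\eta\in[0,1]$ and a fixed function $\widehat\pi$ with values in $[c_0,1-c_0]$ such that $\sup|\widehat\pi-\pi|\le\eta$.*

This satisfies the independence and positivity conditions of COST-Q. The mechanism is known if $\eta=0$ and unknown if $\eta=1$. Treating $\widehat\pi$ as a black box of given accuracy follows Balakrishnan et al. (2023).

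**Assumption 2 (Links)** *$F$ belongs to a known family $\mathcal F$ that is compact in $L^2$. Uniformly over $\mathcal F$, we have $D\ge0$, the means $\mathbb E[TF]$ and $\mathbb E[WF]$ are bounded below by a positive constant, and $\|1/F\|_2+\|1/(1-F)\|_2$ is bounded.*

With $\sigma(x)=1/(1+e^{-x})$, both of the following families satisfy Assumption 2.

1. **Logistic model:** $F=\sigma(\tau_1t+\tau_2w)$ with $\tau_1,\tau_2\in[\underline\tau,\overline\tau]$, where $0<\underline\tau<\overline\tau$ are fixed.
2. **Refinement model:** $F=\sigma(t)+\tau\sigma'(t)\tanh(w)$ with $\tau\in[1/4,3/4]$. Here test 2 refines the fixed first-stage risk $m_1=\sigma$.

As in the regret analysis of COST-Q, decisions are evaluated with the optimal prediction models. These models are not given to the learner. Under squared loss and costs $c_1,c_2>0$, the contrasts are
$$\begin{aligned}\Delta^*_{12|1}(t)&=c_2-\operatorname{Var}F(t,W),\\ \Delta^*_{1|0}&=c_1-\operatorname{Var}m_1(T)+\mathbb E\min\{0,\Delta^*_{12|1}(T)\},\\ \Delta^*_{2|0}&=c_2-\operatorname{Var}m_2(W).\end{aligned}$$
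Set $\Delta^*_{0|0}=0$ for stopping. The regret of a first action $a\in\{0,1,2\}$ is
$$\operatorname{Reg}_F(a)=\Delta^*_{a|0}-\min_{a'}\Delta^*_{a'|0}.$$
In the notation of COST-Q this equals $Q_0^{(a,d_1^*)}-Q_0^{d^*}$. A lower bound on it therefore also applies to the regret $Q_0^{\widehat d}-Q_0^{d^*}$ of any complete policy. Our object of study is
$$\mathcal R=\sup_{\widehat\pi}\ \inf_{\widehat d_0}\ \sup_{F,u,v,\pi}\ \mathbb E\operatorname{Reg}_F(\widehat d_0),$$
where randomized rules are allowed.

Throughout, $q=\min\{1,n/p\}$. The constants $C,\kappa>0$ may change from line to line and never depend on $n,p,\eta,\omega$.

## 3. Method

The contrasts depend on $F$ but not on $u,v$. We therefore estimate a few moments of the hidden scores, without estimating the scores consistently.

### 3.1 Step 1: Estimating moments of the scores

Replace each missing panel by an independent $N(0,I_p)$ vector. Call the result $\widetilde X=(\widetilde X_1,\widetilde X_2)$, with scores $\widetilde T=u^\top\widetilde X_1$ and $\widetilde W=v^\top\widetilde X_2$. Then $\widetilde X\sim N(0,I_{2p})$.

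Let $\varphi$ be the standard Gaussian density and define the multilinear form
$$H(x;z_1\otimes\cdots\otimes z_d)=(-1)^d\,\partial_{z_1}\cdots\partial_{z_d}\varphi(x)/\varphi(x).$$
It equals $\mathrm{He}_j(u^\top x_1)\mathrm{He}_l(v^\top x_2)$ when $j$ arguments are $(u,0)$ and the other $l$ are $(0,v)$. Multiples of these two vectors are observable means:
$$\mathbb E[S_1Y(X_1,0)]=\beta_1(u,0),\qquad \mathbb E[S_1S_2Y(0,X_2)]=\beta_2(0,v).\tag{1}$$
Here $\beta_1=(1-\omega)\mathbb E[TF]$ and $\beta_2=(1-\omega)\mathbb E[\pi(X_1)D(T)]$. Both lie in a known interval $[\kappa,1]$.

Given a function $f$ of one record and $d=j+l\ge1$, split the sample into $d+3$ equal parts.

1. From the first $d$ parts, form independent sample means of the vectors in (1), $j$ of the first kind and $l$ of the second. Let $\widehat z$ be their tensor product.
2. On the next part, let $\widehat N$ be the average of $fH(\widetilde X;\widehat z)$.
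3. Estimate each $\beta_i^2$ by the inner product of its sample means on the last two parts, clipped to $[\kappa^2,1]$. Return $\widehat N/(\widehat\beta_1^j\widehat\beta_2^l)$.

Products of independent sample means are the standard device in the complete-data literature cited above.

**Proposition 1** *Under Assumptions 1 and 2, if $\mathbb E[f^2\mid\widetilde X]\le K^2$, this procedure estimates $\mathbb E[f\,\mathrm{He}_j(\widetilde T)\mathrm{He}_l(\widetilde W)]$ with root mean squared error at most $C_dK(nq^d)^{-1/2}$.*

### 3.2 Step 2: Estimating the link

Let $b_1=\mathbb E[TF]$, $b_2=\mathbb E[WF]$ and $b_3=\mathbb E[\mathrm{He}_3(T)F]$. Proposition 1 gives four estimators.

| Row | Target | $f$ | $(j,l)$ | Order of error |
|---|---|---|---|---|
| 1 | $b_1$ | $S_1Y/(1-\omega)$ | $(1,0)$ | $(nq)^{-1/2}$ |
| 2 | $b_2$ | $S_1S_2Y/\{(1-\omega)\widehat\pi(X_1)\}$ | $(0,1)$ | $(nq)^{-1/2}+\eta$ |
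| 3 | $b_2$ | $(1-S_1)Y/\omega$ | $(0,1)$ | $(n\omega q)^{-1/2}$ |
| 4 | $b_3$ | $S_1Y/(1-\omega)$ | $(3,0)$ | $(nq^3)^{-1/2}$ |

In row 2 the estimand is $\mathbb E[D(T)\pi(X_1)/\widehat\pi(X_1)]$, which is within $\eta/c_0$ of $b_2$. In row 3 we use $K^2=1/\omega$, and the error is read as infinite if $\omega=0$.

**Proposition 2** *In the logistic model, $F\in L^2$ is a Lipschitz function of $(b_1,b_2)$, and also of $(b_1,b_3)$. In the refinement model it is a Lipschitz function of $b_2$.*

### 3.3 Summary of the method

**Algorithm 1: Choosing the first test**

**Step 1:** Compute the estimator in row 1 and the one with the smallest error bound among rows 2–4. Omit row 4 in the refinement model.

**Step 2:** Choose $\widehat F\in\mathcal F$ whose corresponding moments are closest to these estimates.

**Output:** An action $\widehat d_0$ that is optimal for $\widehat F$.

For $[0,1]$-valued variables, the variance is 1-Lipschitz in $L^2$. Each $\Delta^*_{a|0}$ is therefore 2-Lipschitz in $F$, and for all costs
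$$\operatorname{Reg}_F(\widehat d_0)\le4\|\widehat F-F\|_2.\tag{2}$$

## 4. Theoretical Results

Assumption 1 is in force in Theorems 3–5.

### 4.1 Minimax regret of the first decision

**Theorem 3 (Logistic model)** *Let*
$$r=\min\left\{1,\ \frac1{\sqrt{nq}}+\min\Big(\eta,\ \frac1{\sqrt{n\omega q}},\ \frac1{\sqrt{nq^3}}\Big)\right\}.$$
*For all costs, Algorithm 1 has expected regret at most $Cr$. There is a fixed pair of costs for which $\mathcal R\ge\kappa r$ for all $n,p,\eta,\omega$.*

The inner minimum corresponds to three remedies for selection: weighting, using the patients who skipped test 1, and using the shape of the first-stage risk curve. No procedure improves on the best of the three by more than a constant factor. At the costs of the lower bound, the theorem has the following consequences.

- **The rate $o(n^{-1/4})$.** Let $\omega=0$ and $n\to\infty$. This rate is attainable exactly when $p=o(n^{3/2})$ if the mechanism is known, and exactly when $p=o(n^{7/6})$ if it is unknown.
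- **Error in the weights.** If $\omega=0$ and $\sqrt p/n\le\eta\le p^{3/2}/n^2$, then $\mathcal R\asymp\eta$. No correction removes the first-order dependence on $\eta$ in this range.
- **The recorded second test.** If $\omega=0$ and $\eta=1$, rows 1 and 4 attain the minimax rate. They do not use $X_2$ at all.
- **Skipping.** If $\eta=1$ and $\sqrt p\ll n\le p^{3/4}$, the regret vanishes exactly when $n\omega\gg p/n$. A constant fraction of skipping patients removes the price entirely.

At these costs Algorithm 1 never selects action 1. Hence $r$ is also the exact minimax order of $Q_0^{\widehat d}-Q_0^{d^*}$ there.

The third remedy depends on the logistic link. Without it, the price can be nearly quadratic.

**Theorem 4 (Refinement model)** *Let $r'=\min\{1,(nq)^{-1/2}+\min(\eta,(n\omega q)^{-1/2})\}$. For all costs, Algorithm 1 has expected regret at most $Cr'$. There is a fixed pair of costs with the following properties.*

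1. *For every $\alpha<1$ there is $\kappa_\alpha>0$ such that $\mathcal R\ge\kappa_\alpha r'$ whenever $n\le p^\alpha$.*
2. *Let $\omega=0$ and $p\to\infty$. For $\eta=0$, $\mathcal R\to0$ if and only if $n/\sqrt p\to\infty$. For $\eta=1$, $\mathcal R\to0$ if and only if $\liminf\log n/\log p\ge1$.*

### 4.2 The exact limit for general links

Suppose that $\pi$ depends on $X_1$ only through $T$. Write $[a]_1=a$ and $[a]_0=1-a$. Given $\widetilde X$ with scores $(t,w)$, the label $L=(Y,S_1,S_2)$ has probabilities
$$\begin{aligned}g_{(y,1,1)}&=(1-\omega)\,\pi(t)\,[F(t,w)]_y,\\ g_{(y,1,0)}&=(1-\omega)\,\{1-\pi(t)\}\,[m_1(t)]_y,\\ g_{(y,0,1)}&=\omega\,[m_2(w)]_y .\end{aligned}\tag{3}$$
The last two labels are dropped if $\omega=0$.

Let $\mu_k(F,\pi)$ collect the moments $\mathbb E[g_\ell(T,W)\mathrm{He}_j(T)\mathrm{He}_l(W)]$ with $j+l\le k$. Let $\mathcal I_k(\mu)$ be the set of $F\in\mathcal F$ such that $\mu_k(F,\pi)=\mu$ for some $\pi:\mathbb R\to[c_0,1-c_0]$. A learner who is told only these moments has minimax regret
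$$R_k=\sup_{\mu}\ \min_{\nu}\ \sup_{F\in\mathcal I_k(\mu)}\ \sum_a\nu_a\operatorname{Reg}_F(a).$$
Here $\mu$ ranges over attainable moment vectors and $\nu$ over distributions on $\{0,1,2\}$.

**Theorem 5 (Limiting regret)** *Let Assumption 2 hold, with $\omega=0$, $\eta=1$ and any fixed costs. For every $k\ge1$,*
$$\mathcal R\to R_k\qquad\text{when}\qquad p\to\infty,\quad p^{k/(k+1)}\ll n\ll p^{(k+1)/(k+2)}.$$
*The bound $\limsup\mathcal R\le R_k$ requires only $nq^k\to\infty$. Moreover, $R_k$ is nonincreasing and tends to zero.*

For $n=\lfloor p^\alpha\rfloor$ with $1/2<\alpha<1$, the limit is therefore constant between consecutive exponents $k/(k+1)$. At the costs in Theorems 3 and 4, the logistic model has $R_2>0=R_3$, while the refinement model has $R_k>0$ for every $k$. The latter thus has infinitely many jumps.

### 4.3 The second decision

For comparison, the decision that backward induction learns first needs a linear sample size.

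**Proposition 6** *Fix $F$ and $c_2$ such that $\Delta^*_{12|1}(T)$ takes both signs with positive probability. There is $\kappa>0$ such that, if $n\le\kappa p$, every rule $\widehat d_1$ satisfies*
$$\sup_{u,v}\mathbb E\big[\Delta^*_{12|1}(T)\,\mathbb I(\widehat d_1(X_1)=2)-\min\{0,\Delta^*_{12|1}(T)\}\big]\ge\kappa$$
*on a new patient. This holds even if the data are complete and $F$ is known.*

### 4.4 Indistinguishability of matched models

Call $g=(g_\ell)$ a *channel* if it consists of at most six nonnegative functions on $\mathbb R^2$ that sum to one. Draw $u,v$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. Then draw $n$ independent pairs $(\widetilde X,L)$ with $\widetilde X\sim N(0,I_{2p})$ and $\mathbb P(L=\ell\mid\widetilde X)=g_\ell(\widetilde T,\widetilde W)$. Let $P_g^n$ be the marginal law of these pairs.

**Theorem 7 (Matched channels)** *Let $g,g'$ be positive channels on the same labels. Suppose $g'_\ell-g_\ell$ is orthogonal to all polynomials of degree at most $k_\ell\ge0$. For $n\ge\sqrt p$,*
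$$\operatorname{TV}(P_g^n,P_{g'}^n)^2\le Cn\sum_\ell q^{k_\ell+1}\,\|g'_\ell-g_\ell\|_4^2\,\big(\|1/g_\ell\|_2+\|1/g'_\ell\|_2\big),$$
*where $C$ depends only on $\max_\ell k_\ell$.*

Matching moments along a hidden direction is familiar from computational lower bounds, where the comparison is with pure noise (Diakonikolas et al., 2017; Damian et al., 2024). Theorem 7 is information-theoretic. In our applications both models are easily distinguished from noise once $n\gg\sqrt p$, so the two mixtures must be compared directly. Lemma 8 provides that comparison.

## 5. Conclusion

In the two Gaussian models studied here, a known ordering mechanism allows the first test to be chosen from about $\sqrt p$ records. If the mechanism is unknown and nobody skips the first test, part or nearly all of this saving is lost. In the hard instances, physicians order the second test according to a smooth function of the true first-stage risk.

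The upper bounds use the known Gaussian design, the independence of the panels and a known link family. Correlated panels, more than two tests, and the exact limit at the critical sizes $n\asymp p^{k/(k+1)}$ remain open.

## References

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

M. Celentano and M. J. Wainwright. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. Preprint, 2023.

X. Chen, L. Liu, and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint, 2024.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

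L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

D. Liu, D. Zhou, and T. Cai. Optimizing the cost-benefit of diagnostic tests in clinical decision-making. Manuscript.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

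D. Zhou, Y. Zhang, D. Jin, Y. Zheng, L. Tian, and T. Cai. Cost-optimal sequential testing via doubly robust Q-learning. arXiv:2604.11165, 2026.

## A. Supplementary materials

We use four standard facts.

- **(F1)** For a tensor $z$ of order $d$, $\mathbb EH(\widetilde X;z)^2\le d!\,|z|^2$, where $|\cdot|$ is the Euclidean norm (Janson, 1997, Chapter 3).
- **(F2)** A standard logistic variable has the law of $\sqrt VZ$, with $Z\sim N(0,1)$ independent of a nonconstant $V>0$ (Andrews and Mallows, 1974).
- **(F3)** For $r\ge2$, a polynomial $P$ of degree $a$ on the uniform cube satisfies $\|P\|_r\le(r-1)^{a/2}\|P\|_2$ (O'Donnell, 2014, Chapter 9).
- **(F4)** The Gaussian operator $U_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}Z)$ multiplies Hermite components of degree $d$ by $r^d$, and $\|U_{1/\sqrt3}f\|_4\le\|f\|_2$ (O'Donnell, 2014, Chapter 11).

### A.1 Proof of Propositions in Section 3

**Proof [Proof of Proposition 1]** The target has absolute value at most $\sqrt{d!}K$, so for $n<d+3$ we may return zero. Otherwise each part has size $m\asymp n$.

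Each sample mean from (1) has covariance at most $I/m$ and expected squared norm at most $1+p/m$. By independence, $\mathbb E|\widehat z|^2\le Cq^{-d}$, and the covariance of $\widehat z$ has operator norm at most $(1+1/m)^d-1\le C/n$.

By multilinearity, $\mathbb E\widehat N$ is $\beta_1^j\beta_2^l$ times the target. By (F1),
$$\mathbb E\operatorname{Var}(\widehat N\mid\widehat z)\le K^2d!\,\mathbb E|\widehat z|^2/m\le CK^2/(nq^d).$$
Also by (F1), $\mathbb E[\widehat N\mid\widehat z]$ is a linear functional of $\widehat z$ with norm at most $\sqrt{d!}K$. Its variance is thus at most $CK^2/n$.

Each inner product used for $\beta_i^2$ is unbiased, with variance at most $2/m+p/m^2\le C/(nq)$. Since $\beta_i,\widehat\beta_i\in[\kappa,1]$, the final error is at most $C|\widehat N-\mathbb E\widehat N|+CK\sum_i|\widehat\beta_i^2-\beta_i^2|$. ■

**Proof [Proof of Proposition 2]** In the refinement model, $b_2=\tau\,\mathbb E\sigma'(T)\,\mathbb E[W\tanh W]$, which gives the claim.

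In the logistic model, $F$ is Lipschitz in $(\tau_1,\tau_2)$, so it suffices to recover these parameters. Put $z=\tau_1^2+\tau_2^2$. By (F2),
$$A(z):=\mathbb E\sigma'(\sqrt zZ)=\varphi(0)\,\mathbb E(V+z)^{-1/2}.$$
Gaussian integration by parts gives
$$b_1=\tau_1A(z),\qquad b_2=\tau_2A(z),\qquad b_3=2\tau_1^3A'(z).\tag{4}$$
The norm $|(b_1,b_2)|=\mathbb E[Z\sigma(\sqrt zZ)]$ has positive derivative in $z$. Hence $z$, and then $(\tau_1,\tau_2)$, is a smooth Lipschitz function of $(b_1,b_2)$.

Next, $b_3/b_1^3=2A'/A^3$ has derivative $2A^{-4}(AA''-3A'^2)$, and
$$AA''-3A'^2=\tfrac34\varphi(0)^2\Big[\mathbb E(V+z)^{-1/2}\,\mathbb E(V+z)^{-5/2}-\{\mathbb E(V+z)^{-3/2}\}^2\Big].$$
This is positive by the Cauchy–Schwarz inequality, because $V$ is nonconstant. So $z$ is Lipschitz in $(b_1,b_3)$ over the compact parameter range. The same then holds for $\tau_1=b_1/A(z)$ and for $\tau_2=(z-\tau_1^2)^{1/2}\ge\underline\tau$. ■

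### A.2 Proof of Theorem 7

The first lemma holds for every mixture of i.i.d. models. When $h$ is a score function, $I_m$ is the Fisher information of the mixture. The quantity $J_m$ is the information in one observation when the others serve only to learn the nuisance parameter. The averaging over sample sizes is in the spirit of Montanari (2008).

**Lemma 8 (Fisher information of a mixture)** *Let $O_1,O_2,\ldots$ be i.i.d. given a random $\theta$. Let $h_i=h(O_i,\theta)$ be square integrable with $\mathbb E[h_i\mid\theta]=0$. Define*
$$I_m=\mathbb E\Big(\mathbb E\Big[\sum_{i\le m}h_i\,\Big|\,O_{1:m}\Big]\Big)^2,\qquad J_m=\mathbb E\big(\mathbb E[h_1\mid O_{1:m}]\big)^2 .$$
*Then $I_n\le4nJ_{2n}$.*

**Proof** Both sequences are nondecreasing by Jensen's inequality. For $I_m$, this uses $\mathbb E[h_i\mid O_{1:n}]=0$ when $i>n$.

Fix $m\ge2$, and let $O_{-i}$ be $O_{1:m}$ with $O_i$ removed. Put
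$$\xi_i=\mathbb E[h_i\mid O_{1:m}],\qquad\xi_1'=\mathbb E[h_1\mid O_{-2}],\qquad\xi_2'=\mathbb E[h_2\mid O_{-1}].$$
Since $\mathbb E[\xi_i\mid O_{-i}]=0$, we have $\mathbb E\xi_1'\xi_2=\mathbb E\xi_1\xi_2'=0$. Given $(\theta,O_{3:m})$, the variables $\xi_1',\xi_2'$ are i.i.d., so $\mathbb E\xi_1'\xi_2'\ge0$. Therefore
$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')-\mathbb E\xi_1'\xi_2'\le\mathbb E(\xi_1-\xi_1')^2=J_m-J_{m-1}.$$
By exchangeability, $I_m=mJ_m+m(m-1)\mathbb E\xi_1\xi_2$. For $n<m\le2n$ we obtain
$$\frac{I_n}{m(m-1)}\le\frac{J_{2n}}n+J_m-J_{m-1}.$$
Summing over these $m$ gives $I_n/(2n)\le2J_{2n}$. ■

In the channel model, take $\theta=(u,v)$. Write $\langle\cdot\rangle$ for the average over independent posterior draws $(u^a,v^a)$, $a=1,2,\ldots$. The next lemma applies the level-$k$ inequality of Boolean analysis to the posterior.

**Lemma 9 (Posterior overlaps)** *For any channel, $m\ge1$ observations and even $j$,*
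$$\mathbb E\langle(u^1\cdot u^2)^j\rangle\le C_j(m/p+p^{-1/2})^j.$$
*The same bound holds for $v$.*

**Proof** Let $\Lambda$ be the marginal probability of the observed labels given the covariates, and let $B=1+\log(1/\Lambda)$. There are at most $6^m$ label sequences, so $\mathbb P(\Lambda\le6^{-m}e^{-t})\le e^{-t}$. Hence $\mathbb EB^a\le C_am^a$.

Let $\psi$ be the posterior density of $\sqrt p\,u$ relative to the uniform law on the cube. It has mean one and is at most $1/\Lambda\le e^B$. Thus $\|\psi\|_{1+1/B}\le e$, with norms taken on the cube. For its Fourier component $\psi_a$ of degree $a$, Hölder's inequality and (F3) give
$$\|\psi_a\|_2^2\le\|\psi\|_{1+1/B}\|\psi_a\|_{B+1}\le eB^{a/2}\|\psi_a\|_2 .$$
Consequently $\sum_{|S|=a}\widehat\psi(S)^2\le e^2B^a$.

Expand $(u^1\cdot u^2)^j$ over $j$-tuples of coordinates. If $S$ is the set of coordinates occurring an odd number of times, the tuple contributes $p^{-j}\widehat\psi(S)^2$ to the posterior average. There are at most $j!\,p^{(j-|S|)/2}$ such tuples. So
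$$\langle(u^1\cdot u^2)^j\rangle\le e^2j!\sum_{a\le j}(B/p)^a\,p^{-(j-a)/2},$$
and we take expectations. ■

**Lemma 10** *Let $\delta\in L^4$ be orthogonal to all polynomials of degree at most $k$. For unit vectors $u^a,v^a$, $1\le a\le4$, let $\rho=\max_{a\ne b}\max\{|u^a\cdot u^b|,|v^a\cdot v^b|\}$. Then*
$$\mathbb E\prod_{a=1}^4\delta(u^a\cdot X_1,v^a\cdot X_2)\le(9\rho)^{2k+2}\|\delta\|_4^4 .$$

**Proof** If $\rho=0$, the left side is zero. If $\rho\ge1/9$, apply Hölder's inequality.

Otherwise put $\epsilon=3\rho$. If $G$ is either of the two Gram matrices, then $\{G-(1-\epsilon)I\}/\epsilon$ has unit diagonal and off-diagonal entries at most $1/3$ in absolute value. It is therefore a correlation matrix. So the four arguments of $\delta$ can be represented as $\sqrt\epsilon\,\zeta_a+\sqrt{1-\epsilon}\,Z_a$. Here all vectors are marginally $N(0,I_2)$, and the $Z_a$ are independent of each other and of $(\zeta_a)_a$.

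Integrating out the $Z_a$ and using Hölder's inequality and (F4), the expectation is at most
$$\|U_{\sqrt\epsilon}\delta\|_4^4\le\|U_{\sqrt{3\epsilon}}\delta\|_2^4\le(3\epsilon)^{2k+2}\|\delta\|_2^4.\qquad■$$

**Proof [Proof of Theorem 7]** We may assume that the right side is finite. Put $\delta=g'-g$ and $g^\lambda=g+\lambda\delta$ for $\lambda\in[0,1]$. Under $g^\lambda$, let $h=\delta_L/g_L^\lambda$, evaluated at the scores. It is square integrable, and has mean zero given $\theta$ because $\sum_\ell\delta_\ell=0$.

The $\lambda$-derivative of the log density of $P^n_{g^\lambda}$ is $\mathbb E[\sum_ih_i\mid O_{1:n}]$. By Lemma 8,
$$\operatorname{TV}(P_g^n,P_{g'}^n)^2\le\Big(\frac12\int_0^1\sqrt{I_n(\lambda)}\,d\lambda\Big)^2\le n\sup_\lambda J_{2n}(\lambda).$$

Let $\langle\cdot\rangle$ refer to the posterior given $O_{2:2n}$. Evaluate $\delta_\ell$ and $g^\lambda_\ell$ at the scores that a posterior draw assigns to the covariates of $O_1$. Bayes' formula gives
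$$J_{2n}=\sum_\ell\mathbb E\frac{\langle\delta_\ell\rangle^2}{\langle g^\lambda_\ell\rangle}\le\sum_\ell\big(\mathbb E\langle\delta_\ell\rangle^4\big)^{1/2}\big(\mathbb E\langle g^\lambda_\ell\rangle^{-2}\big)^{1/2}.$$
The covariates of $O_1$ are standard Gaussian and independent of this posterior. By convexity, the last factor is at most $\|1/g_\ell\|_2+\|1/g_\ell'\|_2$.

Write $\langle\delta_\ell\rangle^4$ as an average over four posterior draws. Lemmas 10 and 9 give
$$\mathbb E\langle\delta_\ell\rangle^4\le C\|\delta_\ell\|_4^4\,\mathbb E\langle\rho^{2k_\ell+2}\rangle\le C\|\delta_\ell\|_4^4\,q^{2k_\ell+2},$$
where we used $\rho\le1$ and $n\ge\sqrt p$. Combining the three displays proves the theorem. ■

### A.3 Proof of Theorems 3 and 4

The upper bounds follow from the table in Section 3.2, Proposition 2 and (2). For the lower bounds, we change the link and hide the change by adjusting the mechanism.

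**Lemma 11 (Compensating mechanism)** *Let $\phi_{1,s},\ldots,\phi_{N,s}$ be smooth functions of polynomial growth. Suppose they are linearly independent at $s=0$ and $\|\phi_{i,s}-\phi_{i,0}\|_1=O(|s|)$. For small $|s|$ there is a smooth $\pi_s$ with $\sup|\pi_s-1/2|=O(|s|)$ and*
$$\mathbb E[\pi_s(T)\phi_{i,s}(T)]=\tfrac12\mathbb E\phi_{i,0}(T)\quad\text{for all }i.$$
*It can be chosen even if all $\phi_{i,0}$ are even.*

**Proof** Take $\pi_s(t)=1/2+e^{-t^2}\sum_ja_j\phi_{j,0}(t)$. The conditions form a linear system for $(a_j)$ whose right side is $O(|s|)$. Its matrix is within $O(|s|)$ of a positive definite Gram matrix. ■

In each model we construct a path $F_s$ with $\mathbb EF_s=1/2$ and $\|F_s-F_0\|_4=O(|s|)$, together with fixed costs, having two properties for small $|s|$.

**(i)** The optimal first actions for $F_s$ and $F_{-s}$ differ when $s\neq0$. Under each link, every other action has regret at least $\kappa|s|$.

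**(ii)** For a mechanism $\pi_s$ from Lemma 11, the four functions $g_{(y,1,s_2)}$ in (3) have moments up to degree $k$ that do not depend on $s$.

*Logistic model, with $k=2$.* Start from an interior parameter. Keep $b_1$ fixed and increase $b_2$ by $s$. By the proof of Proposition 2, this defines a smooth path along which $z$ increases and $A(z)$ decreases. By (F2) and (4),
$$m_2(w)=\mathbb E\,\Phi\Big(\frac{b_2w}{\{VA(z)^2+b_1^2\}^{1/2}}\Big),$$
where $\Phi$ is the normal distribution function. The coefficient of $w$ has a positive derivative in $s$, bounded uniformly in $V$. Hence $\operatorname{Var}m_2(W)$ has a positive derivative.

Let $c_2$ be this variance at $s=0$, and let $c_1=1/2$. Then $\Delta^*_{1|0}\ge1/4$ for every link, and $\Delta^*_{2|0}$ crosses zero with nonzero slope. This proves (i).

Apply Lemma 11 to the even functions
$$1,\qquad t^2,\qquad t\{m_1(t)-1/2\},\qquad D(t).$$
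They are linearly independent: as $t\to\infty$, the third is asymptotic to $t/2$, while $D$ is positive and tends to zero.

Under $(t,w)\mapsto(-t,-w)$, the function $\pi_s$ is even, while $F_s-1/2$ and $m_1-1/2$ are odd. So the moments of degrees 0 and 2 in (ii) are determined by $\mathbb E\pi_s$ and $\mathbb E[\pi_sT^2]$. Those of degree 1 are determined by $\mathbb E[\pi_sT(m_1-1/2)]$, $\mathbb E[\pi_sD]$ and $b_1$. All five are constant in $s$, which proves (ii).

*Refinement model, with arbitrary $k$.* Let $\tau=1/2+s$ and $\chi=\mathbb E\tanh^2W$. Then
$$\begin{aligned}\Delta^*_{1|0}&=c_1-\operatorname{Var}\sigma(T)-\mathbb E\big(\tau^2\chi\,\sigma'(T)^2-c_2\big)_+,\\ \Delta^*_{2|0}&=c_2-\tau^2\chi\,\{\mathbb E\sigma'(T)\}^2 .\end{aligned}$$
Choose $c_2$ strictly between $\chi\{\mathbb E\sigma'(T)\}^2/4$ and $\chi\sigma'(0)^2/4$. Choose $c_1$ so that $\Delta^*_{1|0}=0$ at $s=0$. Near $s=0$, the contrast $\Delta^*_{2|0}$ is positive and $\Delta^*_{1|0}$ has negative slope. This proves (i), with costs that do not depend on $k$.

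Apply Lemma 11 to $t^j$, $t^j\sigma(t)$ and $\tau t^j\sigma'(t)$ for $0\le j\le k$. To check independence, suppose $P_0+P_1\sigma+P_2\sigma'=0$ for polynomials $P_i$. Letting $t\to-\infty$ gives $P_0=0$. Letting $t\to\infty$ then gives $P_1=0$, and so $P_2=0$. By (3), the quantities fixed by the lemma determine all the moments in (ii).

*The two-point bounds.* Take $\widehat\pi\equiv1/2$ and suppose $n\ge\sqrt p$. Compare the channels (3) at $s>0$ and at $-s$, with difference $\delta$.

- For labels with $S_1=1$, we have $\|\delta_\ell\|_4\le Cs$ and $\|1/g_\ell\|_2\le C$.
- For labels with $S_1=0$, we have $\|\delta_\ell\|_4\le C\omega s$, $\|1/g_\ell\|_2\le C/\omega$ and $\mathbb E\delta_\ell=0$.

The bounds on reciprocals hold for both channels, by Assumptions 1 and 2 and Jensen's inequality. Theorem 7 now gives
$$\operatorname{TV}^2\le Cs^2n\,(q^{k+1}+\omega q).\tag{5}$$
The observed data are a function of the completed data. By (i), whenever $\operatorname{TV}\le1/2$, every rule has average regret at least $\kappa s/4$ over the two mixtures.

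We use this twice. First take $\pi_s\equiv1/2$, which is admissible for every $\eta$. Since $\mathbb EF_s=1/2$, (5) holds with $k=0$, and we obtain
$$\mathcal R\ge\kappa\min\{1,(nq)^{-1/2}\}.\tag{6}$$
Next take the mechanisms in (ii), which are admissible when $s\le\kappa\eta$. Then
$$\mathcal R\ge\kappa_k\min\{\eta,\ (n\omega q)^{-1/2},\ (nq^{k+1})^{-1/2}\}.\tag{7}$$
If $n<\sqrt p$, then (6) at sample size $\lceil\sqrt p\rceil$ gives $\mathcal R\ge\kappa$, because $\mathcal R$ is nonincreasing in $n$.

Taking $k=2$ in (6) and (7) proves Theorem 3. For Theorem 4, take $k+1\ge\alpha/(1-\alpha)$, so that $nq^{k+1}\le1$ whenever $n\le p^\alpha$. This proves part 1 and, by passing to subsequences, both necessity claims in part 2.

Sufficiency for $\eta=0$ is the upper bound. For $\eta=1$, the condition $\liminf\log n/\log p\ge1$ implies $nq^k\to\infty$ for every $k$. Sufficiency then follows from Theorem 5, whose proof does not use Theorem 4. ■

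### A.4 Proof of Theorem 5

*Lower bound.* The assumed range gives $n\ge\sqrt p$ eventually, and $nq^{k+1}\to0$. Fix $\mu$ and finitely many links $F_i\in\mathcal I_k(\mu)$, with mechanisms realizing $\mu$. By Theorem 7, the total variation distances between their mixtures tend to zero. Any rule therefore has asymptotically the same action distribution under all of them, and
$$\liminf\mathcal R\ge\min_\nu\max_i\sum_a\nu_a\operatorname{Reg}_{F_i}(a).$$
Regret is Lipschitz in $F$, and $\mathcal F$ is compact. Taking finer finite nets of $\mathcal I_k(\mu)$ and then the supremum over $\mu$ gives $\liminf\mathcal R\ge R_k$.

*Upper bound.* For a general mechanism, (3) is the law of $L$ given $(\widetilde T,\widetilde W)$, with $\pi(t)$ replaced by $\mathbb E[\pi(X_1)\mid T=t]\in[c_0,1-c_0]$. Apply Proposition 1 to $f=\mathbb I(L=\ell)$, and use label frequencies in degree zero. When $nq^k\to\infty$, this gives a uniformly consistent estimator $\widehat\mu$ of $\mu_k$.

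The set of mechanisms $\pi:\mathbb R\to[c_0,1-c_0]$ is weakly compact in $L^2$. The map $\mu_k$ is jointly continuous under norm convergence of $F$ and weak convergence of $\pi$. Hence the set $\mathcal K$ of pairs $(F,\mu_k(F,\pi))$ is compact.

Fix $\epsilon>0$, and for each attainable $\mu$ let $\nu_\mu$ attain the minimum in the definition of $R_k$. By compactness there is $r_\mu>0$ such that $\nu_\mu$ has regret at most $R_k+\epsilon$ for every $(F,\mu')\in\mathcal K$ with $|\mu'-\mu|<2r_\mu$. Cover the attainable moment vectors by finitely many open balls $B(\mu,r_\mu)$. Draw the action from $\nu_\mu$ for the first ball containing $\widehat\mu$, and stop if there is none.

With probability tending to one uniformly, such a ball exists and the true moment vector lies in the doubled ball. Since regret is bounded, $\limsup\mathcal R\le R_k+\epsilon$.

*The sequence $R_k$.* Each set $\mathcal I_{k+1}(\mu)$ is contained in a set $\mathcal I_k(\mu')$, so $R_k$ is nonincreasing. By (2), $R_k\le4\sup_\mu\operatorname{diam}\mathcal I_k(\mu)$.

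If these diameters did not tend to zero, compactness would give pairs $(F,\pi)$ and $(F',\pi')$ with $F\ne F'$ and all moments equal. Completeness of the Hermite polynomials would then give $\pi=\pi'$ and $\pi F=\pi'F'$ almost everywhere. This contradicts $\pi\ge c_0$. ■

### A.5 Proof of Proposition 6

Use the prior of Section 4.4 and the channel $g_y=[F]_y$. Write $\Delta=\Delta^*_{12|1}$ and $\delta=\Delta-\mathbb E\Delta(T)$. Suppose $1\le n\le\epsilon p$ with $\epsilon\le1$. For a new patient, the Hermite expansion of $\delta$ and Lemma 9 give
$$\mathbb E\langle\delta(u^\top X_1)\rangle^2\le\|\delta\|_2^2\,\mathbb E\langle|u^1\cdot u^2|\rangle\le C\sqrt\epsilon .$$
Every rule therefore satisfies
$$\mathbb E[\Delta(T)\,\mathbb I(\widehat d_1(X_1)=2)]\ge\min\{0,\mathbb E\Delta(T)\}-C\epsilon^{1/4}.$$
Since $\Delta(T)$ takes both signs, $\min\{0,\mathbb E\Delta(T)\}>\mathbb E\min\{0,\Delta(T)\}$. A sufficiently small $\epsilon$ completes the proof. ■
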